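\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\WB}{\mathrm{WB}}
\newcommand{\WBm}{\mathrm{WB}_{\mathrm{meas}}}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\twr}{twr}

\title{One Null-Measurable Ghost Event in VC Learning:\\ An Exact Threshold and a Tower Lower Bound}
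\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta recently showed that the ghost-gap events in the symmetrization proof of PAC learnability need only be null-measurable. We determine when one such event is enough. Take a class of VC dimension $d\ge2$, one target and one distribution, and consider the event that some hypothesis makes at least $k$ more errors on a ghost sample than on a training sample, both of size $m\ge k$. If $k>d$, null-measurability of this event makes every consistent learner succeed on every target, and the worst-case sample complexity at constant accuracy is $\Theta(k)$. If $k<d$, learning can fail even when the event is Borel. If $k=d$, learning is guaranteed, but for $d\ge4$ the worst-case sample complexity is a tower in $m$ of height between $d-1$ and $d+1$. When the hypothesis is imposed under all distributions, the tower collapses, and the exact thresholds are $k\ge d$ for one target and $2k>d$ for all measurable targets. Finally, for $k>d$ the event is never null-measurable at a nonmeasurable target, which answers a question of Gupta. All examples are classes of Borel subsets of $[0,1]$ constructed in ZFC.
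\end{abstract}

\section{Introduction}

Finite VC dimension guarantees that every consistent learner is probably approximately correct, provided the concept class is regular enough for the double-sample argument \cite{VC,BEHW}. Some proviso is necessary. Counterexamples were given under the continuum hypothesis by Durst and Dudley and by Blumer et al.\ \cite{DD,BEHW}, under Martin's axiom by Pestov \cite{Pestov}, and recently in ZFC by Campos, Fernandes and Rodrigues \cite{CFR}.

There has been renewed interest in how weak the proviso can be. Krapp and Wirth assume that certain gap suprema are measurable at all large sample sizes \cite{KW}. Gupta \cite{Gupta} works with the one-sided bad events, on which the ghost error of some hypothesis exceeds its training error by at least $\varepsilon/2$. His condition $\WBm$ asks that they be measurable in the completed product measure, for every distribution, every measurable target, every sample size $m$ and every $\varepsilon>0$. He verifies it for all Borel-parameterized classes.

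These conditions concern infinitely many events, because the usual proof analyzes a sample of size $n$ through a ghost sample of size $n$. We show that a single event can control all sample sizes, accuracies and targets. Whether it does depends on the \emph{count} $k=\lceil\varepsilon m/2\rceil$, the number of excess errors that the event requires. Let $s(d,m,k)$ be the worst-case sample complexity of consistent learning, at constant accuracy and confidence, over all distributions and all classes of VC dimension at most $d$ having one null-measurable event with parameters $m$ and $k$. Put $\twr_1(x)=x$ and $\twr_{i+1}(x)=2^{\twr_i(x)}$. For $d\ge2$ we prove
\[
\begin{array}{cl}
s(d,m,k)=\infty & \text{if }k<d,\\[3pt]
\twr_{d-1}\bigl(m^{\Omega(1)}\bigr)\le s(d,m,k)\le\twr_{d+1}\bigl(O(m)\bigr) & \text{if }k=d\ge4\text{ is fixed and }m\to\infty,\\[3pt]
s(d,m,k)=\Theta(k) & \text{if }d<k\le m.
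\end{array}
\]

The upper bounds come from a change in how the event is used. Ramsey's theorem turns it into a measurable rule that names, on each long enough tuple, a pattern which the class omits. Such a rule forces concepts that are close in measure to disagree on only a bounded number of sample points. We call this bound the \emph{defect}. The argument runs
\begin{align*}
\text{one null-measurable event}&\Longrightarrow\text{measurable omitted pattern}\\
&\Longrightarrow\text{finite defect}\Longrightarrow\text{learning}.
\end{align*}
For $k>d$, a second use of the event, with each ghost point drawn near its training partner, lowers the defect from a Ramsey number to the optimal value $2k-2$. For $k=d$ no such improvement is possible: a Ramsey hypergraph can keep the event measurable while concealing a large nonmeasurable part of the class.

The closest earlier result on the positive side is Talagrand's characterization of Glivenko--Cantelli classes by stability \cite{Talagrand}, \cite[\S465]{Fremlin}. When $k=m>d$, the bad event is one of the sets in his definition, and convergence under a fixed measure, without a rate, follows quickly from his theorem. Several of our tools are also borrowed. Rules naming an omitted pattern appear in computable learning \cite{Sterkenburg,DKRS}, and alternation along homogeneous sequences is standard in NIP theory \cite{Simon}. The use of pairs that are rarely separated comes from range searching \cite{CW}, and our examples start from a Bernstein-type recursion. To our knowledge, the thresholds, the sharp bound above them and the tower at $k=d$ are new.

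The paper establishes the following.
\begin{enumerate}[label=(\arabic*)]
\item One null-measurable event with $k\ge d$ implies consistent learnability and uniform convergence, with explicit rates (Proposition~\ref{prop:rates} and Theorem~\ref{thm:bridge}).
\item Examples below, at and above the threshold give the trichotomy just stated (Section~\ref{sec:examples} and Theorem~\ref{thm:trichotomy}).
\item The restriction of $\WBm$ to one pair $(m,\varepsilon)$ with $0<\varepsilon\le2$ suffices in VC dimension $d$ exactly when $2\lceil\varepsilon m/2\rceil>d$ (Theorem~\ref{thm:free}).
\item Gupta's bridge theorem extends to arbitrary targets for no nonempty VC class on an uncountable Polish space (Theorem~\ref{thm:targets}). This settles the first open problem of \cite{Gupta}.
\end{enumerate}

We note two limits of scope. Failure is measured in outer probability, as in \cite{CFR} and, through the inner probability of success, in \cite{KW}. Also, the proofs here have not been formalized in Lean.

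\section{Setting and the defect of a class}

Let $(\X,\B,\mu)$ be a probability space, which we may take to be complete. A subset of $\X^n$ is \emph{null-measurable} if it lies in the completion of $\mu^n$. A star denotes outer measure or outer expectation, and $\mu_n$ is the empirical measure of a sample of size $n$. We identify concepts with subsets of $\X$. Classes are nonempty, $d\ge1$, and $K$ denotes an absolute constant that may change between statements. A pattern $u\in\{0,1\}^n$ is a \emph{trace} of $\C$ on $x\in\X^n$ if $u=(h(x_1),\dots,h(x_n))$ for some $h\in\C$. Otherwise it is \emph{omitted}. If $\VC(\C)\le d$, the Sauer--Shelah lemma bounds the number of traces by $(n+1)^d$.

For a target $c\subseteq\X$ and samples $S,T\in\X^m$, the \emph{gap} of $h$ is
\[
\Gamma_h^c(S,T)=\#\{i:T_i\in h\sd c\}-\#\{i:S_i\in h\sd c\}.
\]
For $1\le k\le m$, put
\[
E_c(m,k)=\{(S,T):\Gamma_h^c(S,T)\ge k\text{ for some }h\in\C\}.
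\]
This is the event $E_{\C,c,m,\varepsilon}$ of \cite{Gupta} with $k=\lceil\varepsilon m/2\rceil$. For $\varepsilon>2$ that event is empty.

\begin{definition}[One-event sample complexity]
Let $\C$ consist of measurable concepts. For a measurable target $t$, let $B_n(t,\alpha)$ be the set of $x\in\X^n$ on which some $h\in\C$ with $\mu(h\sd t)>\alpha$ agrees with $t$. Let $s_\mu(\C)$ be the least $n$ such that
\[
(\mu^n)^*\bigl(B_n(t,1/4)\bigr)\le1/4\qquad\text{for all }t\in\C,
\]
or $\infty$ if there is none. Let $s(d,m,k)$ be the supremum of $s_\mu(\C)$ over all probability spaces and all such classes with $\VC(\C)\le d$ for which $E_c(m,k)$ is null-measurable for some $c\in\C$.
\end{definition}

On the target $t$, every consistent learner has error at most $\alpha$ outside $B_n(t,\alpha)$, and some consistent learner has larger error throughout it. The outer probability of this set is nonincreasing in $n$.

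\begin{definition}[Defect]
For a class $\C$ of measurable concepts, let
\[
D_j(\eta)=\{x\in\X^j:x_1,\dots,x_j\in h\sd h'\text{ for some }h,h'\in\C\text{ with }\mu(h\sd h')\le\eta\}.
\]
The \emph{defect} $\df_\mu(\C)$ is the least $L\ge0$ with $\lim_{\eta\downarrow0}(\mu^{L+1})^*(D_{L+1}(\eta))=0$, or $\infty$ if there is none.
\end{definition}

\begin{proposition}[Learning from finite defect]\label{prop:rates}
Suppose that $\VC(\C)\le d$ and $\df_\mu(\C)=L<\infty$. Let $n\ge d$ and $0<\delta<1$.
\begin{enumerate}[label=(\alph*)]
\item There are a finite $\C_0\subseteq\C$, a map $\pi:\C\to\C_0$ and a measurable $G\subseteq\X^n$ with $\mu^n(G)\ge1-\delta$ such that, for all $h\in\C$ and $x\in G$,
\[
\mu(h\sd\pi h)\le\delta\qquad\text{and}\qquad\#\{i:x_i\in h\sd\pi h\}\le L.
\]
\item $\mathbb E^*\sup_{h\in\C}|\mu_n(h)-\mu(h)|\le K\sqrt{d/n}+L/n$.
\item For every measurable $t$ we have $(\mu^n)^*(B_n(t,\alpha))\le\delta$, where
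\[
\alpha=\frac{2L+1+4d\ln(2en/d)+4\ln(8/\delta)}{n}.
\]
In particular, $s_\mu(\C)\le K(d+L)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), choose $0<\eta\le\delta$ and a measurable $D\supseteq D_{L+1}(\eta)$ with $\binom n{L+1}\mu^{L+1}(D)\le\delta$. Let $G$ consist of the samples with no subsequence of length $L+1$ in $D$. It remains to find a finite $\eta$-net $\C_0\subseteq\C$ for the distance $\mu(h\sd h')$, and to let $\pi h$ be a nearest net point. The net exists by Dudley's argument \cite{Dudley}: if $M$ concepts are pairwise more than $\eta$ apart, a random sample of size $N=\lceil2\eta^{-1}\ln M\rceil$ distinguishes them with positive probability. Hence $M\le(N+1)^d$, which bounds $M$.

For the other parts we use two standard bounds on a \emph{finite} class $\mathcal G$ of measurable sets with $\VC(\mathcal G)\le d$ \cite[Sections 3 and 5.1]{BBL}. First, $\mathbb E\max_{g\in\mathcal G}|\mu_n(g)-\mu(g)|\le K\sqrt{d/n}$. Second, with probability at least $1-\delta/2$, every $g\in\mathcal G$ satisfies
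\begin{equation}\label{eq:relative}
\mu(g)\le2\mu_n(g)+\frac{4d\ln(2en/d)+4\ln(8/\delta)}n.
\end{equation}

For (b), on $G$ the supremum over $\C$ exceeds the maximum over $\C_0$ by at most $L/n+\delta$. Off $G$ it is at most $1$. Apply the first bound and let $\delta\to0$.

For (c), use (a) with $\min(\delta/2,1/n)$ in place of $\delta$, and use \eqref{eq:relative} for $\{g\sd t:g\in\C_0\}$. If $h$ agrees with $t$ on $x\in G$, then $\mu_n(\pi h\sd t)\le L/n$. Also $\mu(h\sd t)\le\mu(\pi h\sd t)+1/n$. Together these give the claim.
\end{proof}

We will bound outer measures by the following form of Markov's inequality. Let $Y$ have law $\nu$, and let $Z$ be drawn given $Y=y$ from a probability kernel $\kappa_y$. Let $A$ be null-measurable for the joint law, and let $B$ be any set. If for each $y\in B$ the section $A_y$ contains a set of $\kappa_y$-measure at least $p$, then
\begin{equation}\label{eq:sections}
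p\,\nu^*(B)\le\Pr[(Y,Z)\in A].
\end{equation}
Indeed, take a product-measurable $A'\supseteq A$ of the same probability. The set $\{y:\kappa_y(A'_y)\ge p\}$ is measurable and contains $B$.

\section{The one-event bridge}\label{sec:bridge}

For $m>d$, let $R(d,m)$ be the least $R$ such that every coloring of the $(d+1)$-subsets of $\{1,\dots,R\}$ with $2^{d+1}$ colors has a monochromatic set of size $2m$. Put $R(d,d)=2d$. For fixed $d$, the theorem of Erd\H os and Rado \cite{ER} gives $R(d,m)\le\twr_{d+1}(O(m))$.

\begin{theorem}[One-event bridge]\label{thm:bridge}
Let $\C$ be a class of measurable concepts with $\VC(\C)\le d$. Suppose that $E_c(m,k)$ is null-measurable for one measurable target $c$ and one pair $k\le m$.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge d$, then $\df_\mu(\C)\le4R(d,m)$.
\item If $k>d$, then $\df_\mu(\C)\le2k-2$.
\end{enumerate}
\end{theorem}

Passing to $\{h\sd c:h\in\C\}$ changes neither the VC dimension nor the defect. We therefore assume in this section that $c=\varnothing$, and write $E=E_\varnothing(m,k)$.

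\subsection{Omitted patterns}

A \emph{witness of order $N$} for $\C$ is a null-measurable map $w:\X^N\to\{0,1\}^N$ such that $w(x)$ is omitted on $x$ for every $x$.

\begin{proposition}[From an event to a witness]\label{prop:witness}
Let $\C$ be a class of arbitrary subsets of $\X$ with $\VC(\C)\le d\le k\le m$. Suppose that $E$ is null-measurable, and put $R=R(d,m)$.
\begin{enumerate}[label=(\alph*)]
\item If $k>d$, then $\C$ has a witness of order $R$.
\item If $k=d$ and some $h_0\in\C$ is measurable, then $\C$ has a witness of order $2R-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call $x\in\X^R$ \emph{full} if every ordered choice of $2m$ distinct indices gives a pair $(S,T)\in E$. If $x$ is not full, take the first choice that fails, and let $u(x)$ be $1$ on the indices of $T$ and $0$ elsewhere. This pattern is omitted, since a concept realizing it would have gap $m\ge k$. The set of full tuples and the map $u$ are null-measurable, because they are determined by finitely many preimages of $E$ under measure-preserving projections.

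We claim that if $x$ is full, then $k=d$ and one of the two constant patterns is omitted on $x$.

Suppose first that $m=d$, so that $k=d$ and $R=2d$. Fullness says that every pattern with exactly $d$ ones is a trace. Every nonconstant pattern on the first $d+1$ indices extends to one of these. Some pattern on those indices is omitted, so it is constant, and the claim follows.

Now let $m>d$. Color each set of $d+1$ indices by a pattern omitted on the corresponding subsequence of $x$. There are $2m$ indices all of whose $(d+1)$-subsets have the same color $v$. No trace on these indices contains $v$ as a subsequence. Group the indices into $m$ consecutive pairs, and send the first member of each pair to $T$ and the second to $S$. By fullness, some trace reads $10$ on at least $k$ pairs, so it contains $(10)^k$ as a subsequence. Exchanging $S$ and $T$ gives a trace containing $(01)^k$.

Each pair supplies either letter. Thus $(10)^k$ contains every word of length $d+1$ if $k>d$, and we must have $k=d$. If $v_j\ne v_{j+1}$ for some $j$, then $v$ is a subsequence of $(v_jv_{j+1})^d$: take these two letters from the $j$th pair and one letter from each other pair. Hence $v$ is constant, which proves the claim.

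In case (a), no tuple is full, so $u$ is a witness. In case (b), given $x\in\X^{2R-1}$, choose the first set of $R$ indices on which $h_0$ is constant, say with value $b$. If that subsequence is not full, assign it the pattern given by $u$. If it is full, assign it the constant pattern $1-b$, which is omitted by the claim. Put $0$ at the remaining indices.
\end{proof}

\begin{proposition}[From a witness to finite defect]\label{prop:defect}
If a class $\C$ of measurable concepts has a witness $w$ of order $N$, then $\df_\mu(\C)\le2N-2$.
\end{proposition}

\begin{proof}
Put $j=2N-1$ and let $n>j$. For $x\in\X^n$, let $V(x)$ consist of the patterns $u\in\{0,1\}^n$ such that $u_I\ne w(x_I)$ for every set $I$ of $N$ indices, listed in increasing order. The set $V(x)$ depends null-measurably on $x$ and contains all traces of $\C$. It shatters no $N$ indices, so $|V(x)|\le(n+1)^{N-1}$.

For a set $J$ of $j$ indices, let $A_J$ be the event that two members of $V(x)$ differ exactly on $J$. Each $x$ lies in at most $(n+1)^{2N-2}$ of these events. Hence some $J$ satisfies
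\[
\mu^n(A_J)\le(n+1)^{2N-2}\Big/\binom n{2N-1}.
\]
Suppose that $x_J\in D_j(\eta)$ by way of $h,h'$. If all the other coordinates avoid $h\sd h'$, then $x\in A_J$. By \eqref{eq:sections},
\[
(1-\eta)^n(\mu^j)^*(D_j(\eta))\le\mu^n(A_J).
\]
Let $\eta\to0$, and then let $n\to\infty$.
\end{proof}

The two propositions prove Theorem~\ref{thm:bridge}(a).

\subsection{Twin samples}

\begin{proof}[Proof of Theorem~\ref{thm:bridge}(b)]
By part (a), $L=\df_\mu(\C)$ is finite. Let $\Q$ be a finite partition of $\X$ into measurable cells of positive measure. A \emph{twin pair} $(x,y)$ is obtained by drawing $x$ from $\mu$, and then $y$ from $\mu$ conditioned on the cell of $x$. Its law $\tau_\Q$ is absolutely continuous with respect to $\mu^2$, and both marginals are $\mu$.

A concept \emph{separates} a pair if it contains exactly one of its members. Let $W$ be the set of $m$-tuples of pairs of which at least $k$ are separated by a single concept. A tuple lies in $W$ exactly when one can send one member of each pair to $S$ and the other to $T$ so that $(S,T)\in E$. Thus $W$ is a union of $2^m$ copies of $E$ with permuted coordinates. It is therefore null-measurable for every $\tau_\Q^m$. We first show that
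\begin{equation}\label{eq:twins}
\inf_\Q\tau_\Q^m(W)=0.
\end{equation}

Fix $n\ge m$ and $0<\delta<1$, and take $\C_0,\pi,G$ from Proposition~\ref{prop:rates}(a). Choose $\Q$ so that each member of $\C_0$ is almost everywhere constant on each cell. Draw $n$ independent twin pairs $(x_i,y_i)$. With probability at least $1-2\delta$, both $x$ and $y$ lie in $G$ and no member of $\C_0$ separates a pair. On this event, a pair separated by $h\in\C$ must meet $h\sd\pi h$, so $h$ separates at most $2L$ pairs.

There are at most $(2n+1)^d$ traces on the $2n$ points. On the same event, therefore, at most $4^L(2n+1)^d$ sets of $k$ indices have all their pairs separated by one concept. Each such set lies in at most $n^{m-k}$ sets of $m$ indices. Taking the expected number of subsequences of length $m$ that lie in $W$ gives
\[
\tau_\Q^m(W)\le2\delta+\frac{4^L(2n+1)^d\,n^{m-k}}{\binom nm}.
\]
The last term is $O(n^{d-k})$. Since $k>d$, this proves \eqref{eq:twins}.

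Now fix any $\Q$, let $q$ be the least measure of a cell, and put $j=2k-1$. Draw $2m$ twin pairs, and let $A$ be the event that some $m$ of them form a tuple in $W$. Suppose that $(x_1,\dots,x_j)\in D_j(\eta)$ by way of $h,h'$. With conditional probability at least $1-j\eta/q$, none of $y_1,\dots,y_j$ lies in $h\sd h'$. In that case each of the first $j$ pairs is separated by exactly one of $h$ and $h'$. One of the two then separates at least $k$ pairs, so $A$ occurs. By \eqref{eq:sections},
\[
(1-j\eta/q)\,(\mu^j)^*(D_j(\eta))\le\Pr(A)\le\binom{2m}m\tau_\Q^m(W).
\]
Let $\eta\to0$, and then apply \eqref{eq:twins}.
\end{proof}

\section{Lower bounds around the threshold}\label{sec:examples}

In this section $\X=[0,1]$ and $\lambda$ is Lebesgue measure. All examples use the following family.

\begin{lemma}[Disjoint blocks]\label{lem:blocks}
There is a family $\F$ of pairwise disjoint finite subsets of $\X$ such that, for every $\ell\ge1$, every Borel subset of $\X^\ell$ of positive measure contains a tuple listing a member of $\F$ without repetition.
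\end{lemma}

\begin{proof}
Enumerate these Borel sets, for all $\ell$ together, in order type $\mathfrak c=2^{\aleph_0}$. When we reach $B\subseteq\X^\ell$, fewer than $\mathfrak c$ points have been used. The points $x_1$ at which the section of $B$ has positive measure form a Borel set of positive measure, and hence of cardinality $\mathfrak c$. Choose an unused one, and repeat inside its section. This produces a tuple in $B$ with distinct, previously unused coordinates. Add its set of coordinates to $\F$.
\end{proof}

We call the members of $\F$ \emph{blocks}. The samples of size $n$ that list a block have outer probability one. On such a sample, the block is consistent with the target $\X$ and has error one. The task is to include many blocks in a class without making the bad event nonmeasurable.

\subsection{Below the threshold}

\begin{theorem}[Borel events without learning]\label{thm:below}
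Let $d\ge2$ and $r=\lfloor d/2\rfloor$. The classes
\begin{align*}
\C_1&=\F\cup\{\X\}\cup\{h:|h|\le d-1\},\\
\C_2&=\F\cup\{h:|h|\le r\}\cup\{h:|\X\setminus h|\le r-1\}
\end{align*}
have VC dimension at most $d$, and $s_\lambda(\C_1)=s_\lambda(\C_2)=\infty$. Moreover, for all $1\le k\le m$:
\begin{enumerate}[label=(\alph*)]
\item if $k<d$, the event $E_\X(m,k)$ of $\C_1$ is Borel;
\item if $2k\le d$, the event $E_c(m,k)$ of $\C_2$ is Borel for every $c\subseteq\X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both classes contain $\X$ and all blocks, so both have $s_\lambda=\infty$. On a set of $d+1$ points, only a block of $\C_1$ can cut out exactly $d$ points. Two distinct $d$-subsets intersect and distinct blocks do not, so the set is not shattered. The same argument applies to $\C_2$, using the $(r+1)$-subsets of a set of $2r+1$ points.

Given $(S,T)$, let $\omega(x)$ be the multiplicity of $x$ in $T$ minus its multiplicity in $S$. Regard $\omega$ as an integer-valued signed measure, so that $\omega(\X)=0$ and $\Gamma_h^c=\omega(h\sd c)$. Every gap is at most $M=\frac12\sum_x|\omega(x)|$. We show in both cases that the event equals $\{M\ge k\}$. This set is Borel, since it depends only on which coordinates coincide.

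In (a) the gap is $-\omega(h)$. If $M\ge k$, some set of at most $k\le d-1$ points has gap at least $k$.

In (b), put $a=\omega$ off $c$ and $a=-\omega$ on $c$. Then $\Gamma_h^c=\omega(c)+a(h)$ and $a(\X)=-2\omega(c)$. The positive and negative parts of $a$ have masses $M-\omega(c)$ and $M+\omega(c)$. If $\omega(c)\ge0$, some set of at most $r$ points has gap at least
\[
\omega(c)+\min\{r,\,M-\omega(c)\}\ge\min\{r,M\}.
\]
If $\omega(c)\le-1$, use $\Gamma^c_{\X\setminus g}=-\omega(c)-a(g)$. For a suitable $g$ with at most $r-1$ points, this is at least
\[
-\omega(c)+\min\{r-1,\,M+\omega(c)\}\ge\min\{r,M\}.
\]
Since $k\le r$, the result follows.
\end{proof}

\begin{remark}[Other learners]
No learner with a Borel prediction map $(\X\times\{0,1\})^n\times\X\to\{0,1\}$, proper or not, PAC learns either class under all distributions. Draw $z_1,\dots,z_{4n}$ independently from $\lambda$, and label the first $2n$ points $1$ and the rest $0$. Let $e(z)$ be the learner's expected error under the uniform distribution on these labeled points. The test index is unseen with probability at least $3/4$. Given this and the training indices, each test label has probability at least $1/3$, and the label is independent of the prediction. Hence $\mathbb E\,e\ge1/4$. By Fubini's theorem and Lemma~\ref{lem:blocks}, there is a tuple $z$ with distinct coordinates and $e(z)\ge1/4$ whose first half lists a block. That block realizes the labels.
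\end{remark}

\subsection{At the threshold}

Let $r_d(d+1,p)$ be the least $N$ such that every $d$-uniform hypergraph on $N$ vertices has a clique on $d+1$ vertices or a set of $p$ vertices containing no edge.

\begin{theorem}[Ramsey lower bound]\label{thm:critical}
Let $p\ge d\ge4$ and $m\ge2p^2$, and put $\ell=r_d(d+1,p)-1$. There is a class $\C$, consisting of $\X$ and of finite sets, such that
\begin{enumerate}[label=(\alph*)]
\item $\VC(\C)\le d$;
\item $E_\X(m,d)$ is null-measurable under every atomless Borel probability measure;
\item $s_\lambda(\C)>\sqrt\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Divide $\X$ into $\ell$ intervals of equal length, called cells. Let $H$ be a $d$-uniform hypergraph on the cells with no clique on $d+1$ vertices and with an edge inside every set of $p$ vertices. In this proof, ``block'' means a member of $\F$ with exactly one point in each cell. The class $\C$ consists of $\X$, the blocks, and two kinds of $d$-element sets:
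\begin{enumerate}[label=(\Roman*)]
\item sets with three points in one cell and one point in each of $d-3$ other cells;
\item sets with one point in each cell of an edge of $H$, which either lie inside one block or meet every block in at most one point.
\end{enumerate}

For (a), suppose that a set $Y$ of $d+1$ points is shattered. Then each $d$-subset of $Y$ is of kind (I), is of kind (II), or is the intersection of $Y$ with a block.

Assume first that some cell $Q$ contains at least two points of $Y$. A $d$-subset with at least two points in $Q$ must be of kind (I), so it has exactly three points there. Since $d\ge4$, this excludes $Y\subseteq Q$. Deleting a point outside $Q$ now shows that $|Y\cap Q|=3$. Deleting a point inside $Q$ then leaves a $d$-subset with exactly two points in $Q$, a contradiction.

So the points of $Y$ lie in distinct cells, and kind (I) does not occur. Suppose that a block $F$ contains exactly $d$ points of $Y$. Deleting one of them leaves a $d$-subset with at least two points in $F$ and one outside it. This subset is not of kind (II) and lies in no block, a contradiction. Hence no block cuts out a $d$-subset of $Y$. All these subsets are therefore of kind (II), and the cells of $Y$ form a clique of $H$. This is again a contradiction.

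For (b), note that $E_\X(m,d)$ is obtained from $E=E_\varnothing(m,d)$ by exchanging $S$ and $T$. Under an atomless measure the $2m$ coordinates are almost surely distinct. It suffices to show that, for such pairs $(S,T)$, membership in $E$ depends only on the cells containing the coordinates of $T$.

If $T$ meets fewer than $d$ cells, then blocks and sets of kind (II) have gap less than $d$, and $\X$ has gap $0$. In this case $(S,T)\in E$ exactly when $T$ contains a set of kind (I), and this depends only on the cells.

If $T$ meets at least $d$ cells, we claim that it contains a set of kind (I) or (II), so that $(S,T)\in E$. When some cell contains three points of $T$, there is a set of kind (I). Otherwise $T$ meets at least $m/2\ge p^2$ cells, and we choose $p^2$ of its points in distinct cells. Since blocks are disjoint, either $p$ of these points lie in one block, or there are $p$ of them no two of which share a block. The cells of these $p$ points contain an edge of $H$, which gives a set of kind (II).

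For (c), let $n\le\sqrt\ell$. The set $U$ of samples whose $n$ points lie in distinct cells has measure at least $1-\binom n2/\ell\ge1/2$. Let $B\subseteq U$ be Borel of positive measure. After shrinking $B$, we may assume that it lies in a single product of cells. The product of $B$ with the remaining $\ell-n$ cells has positive measure. By Lemma~\ref{lem:blocks} it contains a listing of a member of $\F$, and this member has one point in each cell. Thus $B$ contains a sample lying inside a block. It follows that such samples have outer probability at least $1/2$, and they all belong to $B_n(\X,1/4)$.
\end{proof}

\subsection{Above the threshold}

\begin{proposition}[Sharpness of the linear bound]\label{prop:above}
Let $3\le k\le m$, and let $\C$ consist of $\X$ and the blocks of size $k-1$. Then $\VC(\C)\le2$, and $E_\X(m,k)$ is null-measurable under every Borel probability measure. Furthermore $s_\lambda(\C)\ge k$ and $\df_\lambda(\C)=2k-2$.
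\end{proposition}

\begin{proof}
The class is contained in the class $\C_1$ of Theorem~\ref{thm:below} for $d=2$. Given a measure, let $Z$ be its countable set of atoms. Almost surely every repeated coordinate of $(S,T)$ lies in $Z$, and then every block disjoint from $Z$ has gap at most $k-1$. So the event agrees almost everywhere with the Borel event defined by the countably many blocks that meet $Z$.

Listings of blocks have outer measure one in $\X^{k-1}$, which gives $s_\lambda(\C)\ge k$. By Fubini's theorem and two applications of Lemma~\ref{lem:blocks}, listings of two distinct blocks have outer measure one in $\X^{2k-2}$. They lie in $D_{2k-2}(0)$, so the defect is at least $2k-2$. Theorem~\ref{thm:bridge}(b) gives equality.
\end{proof}

For $k\ge4$ this class fails $\WBm$, since a null-measurable event of count $3$ would bound its defect by $4$. The one-event hypothesis is therefore strictly weaker than $\WBm$, even when it is imposed under all distributions.

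\section{Consequences for the symmetrization interface}

We first collect the bounds for a single distribution.

\begin{theorem}[Trichotomy]\label{thm:trichotomy}
Let $d\ge2$ and $1\le k\le m$.
\begin{enumerate}[label=(\alph*)]
\item If $k<d$, then $s(d,m,k)=\infty$.
\item If $k=d$, then $s(d,m,k)<\infty$. For each $d\ge4$ there are $a,b>0$ such that, for all large $m$,
\[
\twr_{d-1}(a\,m^{1/14})\le s(d,m,d)\le\twr_{d+1}(b\,m).
\]
\item If $k>d$, then $k\le s(d,m,k)\le Kk$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:bridge}, Proposition~\ref{prop:rates}(c) and the Erd\H os--Rado bound. Part (a) follows from Theorem~\ref{thm:below}(a), and the lower bound in (c) from Proposition~\ref{prop:above}. For the lower bound in (b), apply Theorem~\ref{thm:critical} with $p=\lfloor\sqrt{m/2}\rfloor$. Du, Hu, Liu and Wang \cite{DHLW} proved that $r_d(d+1,p)\ge\twr_{d-1}(\Omega(p^{1/7}))$ for each fixed $d\ge4$, improving a bound of height $d-2$ due to Mubayi and Suk \cite{MS}. Taking the square root affects only the constant $a$.
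\end{proof}

The condition $\WBm$ also quantifies over distributions with atoms. An atom lets us pad both samples with a fixed point, and this removes the dependence on $m$.

\begin{theorem}[Exact distribution-free interface]\label{thm:free}
Let $\C$ be a class of Borel subsets of a Polish space, with $\VC(\C)\le d$, and fix $1\le k\le m$. Assume one of the following.
\begin{enumerate}[label=(\roman*)]
\item $k\ge d$, and for one Borel target $c$ the event $E_c(m,k)$ is null-measurable under every Borel probability measure.
\item $2k>d$, and for every Borel target $c$ the event $E_c(m,k)$ is null-measurable under every Borel probability measure.
\end{enumerate}
Then $\df_\mu(\C)\le8k$ for every $\mu$. Consequently
\[
\sup_\mu\mathbb E^*\sup_{h\in\C}|\mu_n(h)-\mu(h)|\le K\sqrt{d/n}+8k/n,
\]
and every consistent learner reaches error $\alpha$ with confidence $1-\delta$ from
\[
O\left(\frac{d\log(2/\alpha)+k+\log(2/\delta)}\alpha\right)
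\]
examples. For every triple $(d,m,k)$ violating the inequality in (i) or in (ii), the corresponding measurability assumption does not imply that consistent learners are PAC, even if the events are Borel.
\end{theorem}

\begin{proof}
We reduce to $m=k$. Fix $\mu$ and a point $z$, and put $\nu=(\mu+\delta_z)/2$. Let $\iota:\X^{2k}\to\X^{2m}$ append $m-k$ copies of $z$ to each of the two samples. This Borel map preserves all gaps, so $E_c(k,k)=\iota^{-1}(E_c(m,k))$. The image of $\mu^{2k}$ under $\iota$ is at most $4^m\nu^{2m}$. Hence null-measurability of $E_c(m,k)$ under $\nu$ implies that of $E_c(k,k)$ under $\mu$.

In case (i), Theorem~\ref{thm:bridge} now bounds the defect by $4R(d,d)=8d$ if $k=d$, and by $2k-2$ otherwise.

In case (ii), enumerate a countable algebra of Borel sets that separates points. Fix $u\in\{0,1\}^{2k}$. For a pair $(S,T)\in\X^{2k}$ with distinct coordinates, let $c$ be the first set in the algebra that agrees with $u$ on $S$ and with $1-u$ on $T$. The index of $c$ is a Borel function of $(S,T)$, and $u$ is a trace exactly when $(S,T)\in E_c(k,k)$. So the set of such pairs on which $u$ is a trace is null-measurable. Since $2k>d$, some pattern is omitted, and we let $w(S,T)$ be the first one. If two coordinates coincide, let $w(S,T)$ be the first pattern that gives different values to two equal coordinates. This is a witness of order $2k$, and Proposition~\ref{prop:defect} bounds the defect by $4k-2$.

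The rates follow from Proposition~\ref{prop:rates}, and the last assertion from Theorem~\ref{thm:below}.
\end{proof}

Finally, we turn to the question in \cite{Gupta} of whether the target may be arbitrary.

\begin{theorem}[The event forces a measurable target]\label{thm:targets}
Let $\C$ be a class of $\mu$-measurable concepts with $\VC(\C)\le d<k\le m$, and let $c\subseteq\X$ be arbitrary. If $E_c(m,k)$ is null-measurable, then $c$ is $\mu$-measurable. For a Borel-parameterized class on a Polish space and a Borel probability measure $\mu$, the converse also holds.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:witness}(a) makes no assumption on individual concepts. It therefore gives a witness $w$, of some order $N$, for $\{h\sd c:h\in\C\}$. Fix $h\in\C$, and suppose that $A=h\sd c$ is not $\mu$-measurable. Let $Q$ be the difference between a measurable hull and a measurable kernel of $A$. Then $\mu(Q)>0$, and every measurable subset of $Q$ of positive measure meets both $A$ and its complement.

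The witness has a constant value $u$ on some product-measurable $B\subseteq Q^N$ of positive measure. The points at which the section of $B$ has positive measure form a subset of $Q$ of positive measure. We can thus choose such a point $x_1$ with $A(x_1)=u_1$. Continuing inside its section, we obtain $x\in B$ on which $A$ has trace $u=w(x)$, a contradiction. Hence $A$ is $\mu$-measurable, and so is $c=A\sd h$.

Conversely, a $\mu$-measurable target agrees almost everywhere with a Borel target, and the two bad events agree almost everywhere. For a Borel target and a class given by a jointly Borel evaluator on a standard Borel parameter space, the bad event is analytic and hence null-measurable \cite[Theorem 3.1]{Gupta}.
\end{proof}

\section{Discussion and open problems}

\paragraph{Arbitrary targets.}
Every uncountable Polish space has a subset that is not universally measurable. By Theorem~\ref{thm:targets}, the condition $\WB$ of \cite{Gupta}, which quantifies over all targets, holds for no nonempty VC class of Borel sets on such a space. The restriction to measurable targets in that paper is therefore necessary. Theorem~\ref{thm:below}(b) shows that events of small count can nevertheless be Borel at every target.

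\paragraph{Two-sided gaps.}
For $k>d$, the proofs in Section~\ref{sec:bridge} also apply to the event that $|\Gamma_h^c|\ge k$ for some $h$. Either of the words $(10)^k$ and $(01)^k$ is enough in Proposition~\ref{prop:witness}, and the set $W$ is unchanged. Thus one level set of the absolute-gap supremum of Krapp and Wirth, at one sample size $m>d$, already gives uniform convergence in outer probability.

\paragraph{The role of atoms.}
The class in Theorem~\ref{thm:critical} satisfies the one-event hypothesis under every atomless distribution. If the hypothesis is also required for mixtures with a point mass, Theorem~\ref{thm:free} lowers the worst-case sample complexity from a tower to $O(d)$. This improvement holds even when the data come from Lebesgue measure.

\begin{openproblem}[Critical height]
What is the tower height of $s(d,m,d)$ for fixed $d\ge4$? Is $s(2,m,2)$ polynomial in $m$?
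\end{openproblem}

\begin{openproblem}[Real-valued classes]
For bounded classes with finite fat-shattering dimension at every scale, which families of null-measurable ghost-gap events imply uniform convergence?
\end{openproblem}

\end{document}
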